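# A Lower Bound for the Minimum-diameter Multi-class SVM and a Dichotomy between Control Terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guermeur's bound on the margin Natarajan dimension of the multi-class SVMs depends on the weight vectors only through their diameter. Structural risk minimization thus suggests minimizing this diameter, whereas the usual machines minimize a sum of squares. We show that the two choices have different rates of convergence.

For every number of categories $Q\ge3$ and every squared radius-margin ratio $D\ge68$, we construct a single separable distribution on a Hilbert space with the following property. At every sample size $m$ above a constant multiple of $QD$, with high probability, every solution of the minimum-diameter machine has risk at least of order $(QD/m)\ln(m/QD)$. This holds with a hard margin, and with the Weston-Watkins or Crammer-Singer loss for every soft margin parameter $C\ge4D/m$. For the hard margin machine without biases, the order is exact when $m\ge Q^2D$. On the same distribution, the hard margin sum-of-squares machine without biases has expected risk $O((Q+D)/m)$, and eventually an exponentially small one.

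We then determine, for fixed $Q$, hard margin and no biases, which kernel-compatible norms avoid the logarithm. They are exactly those for which every solution lies in the span of the training patterns.

**Key-words:** Multi-class SVMs, structural risk minimization, lower bounds, learning curves, representer theorem

## 1 Introduction

A guaranteed risk serves two purposes: it certifies a classifier, and it suggests a training criterion. For the multi-class support vector machines (M-SVMs), both were addressed by Guermeur [8]. Consider a $Q$-category machine without biases, with weight vectors $w_k$ and patterns of norm at most $\Lambda_\Phi$. Theorem 5 of [8] bounds its Natarajan dimension with margin $\epsilon$ by $\binom Q2(\Lambda_w\Lambda_\Phi/\epsilon)^2$, where $\Lambda_w$ bounds $\frac12\max_{k<l}\|w_k-w_l\|$. Section 7.2 of [8] uses this bound to justify the control terms of the literature. These are the sums of squares of [5, 19] and, as a variant, the maximum $\max_{k<l}\|w_k-w_l\|^2$. Among them, the variant is the one that actually minimizes the bound.

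Fix the margin at 1 and let $D=(\Lambda_w\Lambda_\Phi)^2$. The tools of [20] (see also [15]) show that every function fitting an $m$-sample with this margin has risk $O(QD\ln(m)/m)$. We ask whether this can be improved for the function which the bound itself selects.

With two categories, it can. Grønlund, Kamma and Larsen [7] proved that the logarithm is needed for some large margin hyperplane, on a distribution depending on $m$. The maximal margin hyperplane does not incur it, either in expectation [17] or with high probability [9].

In this report, we show that from three categories on, it cannot. The factors $Q$, $D$ and $\ln m$ are all incurred by every minimizer of the diameter, on one distribution which serves for all large $m$. The same distribution defeats the control terms $\max_k\|w_k\|$ and the spectral norm. We then characterize the control terms for which no solution incurs the logarithm.

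These control terms are of current interest. Nie, Hao and Wang [16] approach the diameter through $\sum_{k<l}\|w_k-w_l\|^p$. The spectral norm describes the implicit bias of spectral descent and Muon [6], whose generalization has been studied in specific data models [4, 13].

Obtaining a logarithm from the atoms that a sample misses is a classical device [2, 7]. Hanneke and Xu [10] obtain the rate $\ln(m)/m$ on a fixed distribution, in the framework of [3], for badly chosen empirical risk minimizers. Høgsgaard, Larsen and Ritzert [11] obtain a logarithmic loss for AdaBoost with a badly chosen weak learner. Our lower bound leaves no such choice to an adversary: the geometry of the data forces the convex program to err on the missed atoms.

Section 2 fixes the framework. Section 3 states and proves the lower bound. Section 4 gives the two upper bounds against which it should be read. Section 5 establishes the dichotomy between control terms. Section 6 discusses the consequences for structural risk minimization (SRM), and Section 7 lists open questions.

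## 2 Multi-class SVMs and their Control Terms

### 2.1 The learning problem

Patterns are identified with their images in the feature space, an infinite-dimensional separable real Hilbert space $H$. An example is a pair $z=(x,y)\in H\times\{1,\dots,Q\}$. A sample $S$ consists of $m$ independent examples drawn from a distribution $F$. The functions considered are $h=(h_k)_{1\le k\le Q}$, with $h_k(x)=\langle w_k,x\rangle+b_k$. We write $W=(w_k)\in H^Q$, and identify $h$ with $W$ when the biases $b_k$ vanish. Selections of solutions are assumed measurable.

**Definition 1 (Margin and risk [8])** *The margin of $h$ on $z=(x,y)$ is $M(h,z)=\frac12\left(h_y(x)-\max_{k\ne y}h_k(x)\right)$. Its risk is $R(h)=F\{z:M(h,z)\le0\}$. The function $h$* separates *a set of examples if its margin is at least 1 on each of them.*

**Definition 2 ($D$-separable distribution)** *Let $\Omega_\infty(W)=\frac12\max_{k<l}\|w_k-w_l\|$. The distribution $F$ is* $D$-separable *if there are $W$ and $\Lambda_\Phi$ with $(\Omega_\infty(W)\Lambda_\Phi)^2\le D$ such that, almost surely, $\|x\|\le\Lambda_\Phi$ and $M(W,z)\ge1$.*

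### 2.2 Control terms and training

For a linear operator $A$ on $H$, let $AW=(Aw_k)$.

**Definition 3 (Control term)** *A* control term *is a seminorm $\Omega$ on $H^Q$, lying between two positive multiples of $\Omega_\infty$, such that $\Omega(AW)\le\Omega(W)$ whenever $\|A\|\le1$.*

The last condition makes $\Omega$ invariant under unitary maps, and thus compatible with the use of a kernel. For $1\le p\le\infty$, three families of examples are

$$\Omega_p(W)=\tfrac12\left\|(\|w_k-w_l\|)_{k<l}\right\|_p,\qquad \Omega^{\rm rad}_p(W)=\min_{c\in H}\left\|(\|w_k-c\|)_k\right\|_p,$$

$$\Omega^{\rm sp}_p(W)=\tfrac1{\sqrt2}\min_{c\in H}\|(w_k-c)_k\|_{S_p}.$$

Here $\|(w_k)_k\|_{S_p}$ is the Schatten $p$-norm of the operator $x\mapsto(\langle w_k,x\rangle)_k$. The minimum over $c$ is harmless, since translating all the $w_k$ changes no margin. The three terms with $p=2$ are proportional, and give the *sum-of-squares machine*. The term $\Omega_\infty$ gives the *minimum-diameter machine*.

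**Definition 4 (Training criterion)** *A* hinge-type loss *is a function $\ell(h,z)\ge(1-M(h,z))_+$ which vanishes when $M(h,z)\ge1$. For $C\in(0,\infty]$, the training criterion is*

$$J(h)=\Omega(W)^2+C\sum_{i=1}^m\ell(h,z_i).$$

*The value $C=\infty$ gives the* hard margin *machine, which minimizes $\Omega(W)$ among the functions separating $S$. A* solution *is a minimizer of $J$.*

The losses of Crammer and Singer [5], $(1-M)_+$, and of Weston and Watkins [19], $\sum_{k\ne y}(1-\frac12(h_y-h_k))_+$, are of hinge type.

## 3 Lower Bound on the Risk of the Minimum-diameter Machine

Our main result is the following.

**Theorem 1** *There is an absolute constant $c_0$ with the following property. Let $Q\ge3$, $D\ge68$ and $N=(Q-2)\lfloor D/68\rfloor$. There is a $D$-separable distribution $F$ such that for every $m\ge c_0N$, with probability at least $1-2^{-N}$, every function $h$ with $J(h)\le\inf J+m^{-4}/50$ satisfies*

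$$R(h)\ge\frac{N}{32m}\ln\frac{m}{110N}.\tag{1}$$

*This holds simultaneously for the control terms $\Omega_\infty$, $\Omega^{\rm rad}_\infty$ and $\Omega^{\rm sp}_\infty$, all hinge-type losses and all $C\in[4D/m,\infty]$, with or without biases.*

Note that $QD/408\le N\le QD/68$.

The idea is as follows. Categories 1 and 2 alone determine the value of the control term. Every other category is squeezed between them, and the sample asks for slightly more room than there is. The machine can make room by lengthening $w_1-w_2$ a little, or by giving up an example that it has not seen. The second option changes another weight vector a great deal, but the control term does not register this change, so the second option is always preferred.

The proof has five steps. Throughout, $\Omega$ is one of the three terms of the theorem and $v=\frac12(w_1-w_2)$. We have

$$\Omega(W)\ge\|v\|.\tag{2}$$

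For $\Omega^{\rm sp}_\infty$, this follows by applying the adjoint operator to the unit vector $(1,-1,0,\dots,0)/\sqrt2$. The other two cases are immediate.

### 3.1 The distribution

Let $d=\lfloor D/68\rfloor$ and $L=\sqrt{9d+7}$, so that $L^2\ge16$ and $4(L^2+1)\le D$. To each category $l\ge3$ we attach $d$ *chains*. The $N$ chains are indexed by $a$, and $l(a)$ is the category of chain $a$. Choose orthonormal vectors

$$e_0,\quad e_1,\quad u_l\ (3\le l\le Q),\quad f_{a,j},\ \zeta_{a,j}\ (1\le a\le N,\ j\ge1).$$

Let $\delta_j=10^{-4}N^{-2}j^{-4}$, so that $\sum_{a,j}\delta_j<10^{-3}$. Define convex weights by

$$\lambda_{j,i}=\delta_j/3\quad(2\le i\le j),\qquad\lambda_{j,1}=1-(j-1)\delta_j/3.$$

Thus $\lambda_{j,i}\ge\delta_j/3$ for all $i\le j$. Set

$$x_{a,j}=u_{l(a)}+f_{a,j},\qquad\bar x_{a,j}=\sum_{i\le j}\lambda_{j,i}x_{a,i},\qquad g_{a,j}=(4-\delta_j)\frac{e_1}L+\zeta_{a,j}.$$

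With $p_j=1/(110Nj^2)$, the distribution $F$ is given by the following table.

| Pattern | Category | Probability |
|---|---|---|
| $x_{a,j}$ | $l(a)$ | $p_j$ |
| $x^+_{a,j}=\bar x_{a,j}+g_{a,j}$ | 1 | $16p_j$ |
| $x^-_{a,j}=\bar x_{a,j}-g_{a,j}$ | 2 | $16p_j$ |
| $x_0^+=e_0+e_1/L$ | 1 | $\frac12-\frac{\pi^2}{40}$ |
| $x_0^-=e_0-e_1/L$ | 2 | $\frac12-\frac{\pi^2}{40}$ |

Each pattern has one category, so we identify it with its example. The patterns in the first three rows have *rank* $j$. The last two are the *anchors*, and each has probability greater than $1/4$.

**Lemma 1** *The distribution $F$ is $D$-separable.*

**Proof** The vectors $\bar x_{a,j}$ and $g_{a,j}$ are orthogonal and have squared norm at most 2, so we can take $\Lambda_\Phi=2$. Define $W^*$ by

$$v^*=Le_1+\sum_{a,j}\delta_j\zeta_{a,j},\qquad w_1^*=e_0+v^*,\qquad w_2^*=e_0-v^*,\qquad w_l^*=2u_l.$$

The scores of categories $(1,2,l(a))$ are $(0,0,2)$ at $x_{a,j}$ and $(\pm4,\mp4,2)$ at $x^\pm_{a,j}$. At an anchor, the correct category scores 2. All other scores vanish, so every margin equals 1. Finally, $\Omega_\infty(W^*)^2=\|v^*\|^2\le L^2+1\le D/4$. ∎

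### 3.2 A function separating the sample

Fix a sample $S$. Let $j_a$ be the smallest $j$ such that $x_{a,j}\notin S$. A pair $(a,j)$ is *closed* if $j<j_a$ and both $x^+_{a,j}$ and $x^-_{a,j}$ belong to $S$. Let

$$v_S=Le_1+\sum_{(a,j)\text{ closed}}\delta_j\zeta_{a,j}.$$

Then $\langle v_S,g_{a,j}\rangle$ equals 4 if $(a,j)$ is closed, and $4-\delta_j$ otherwise.

**Lemma 2** *There is $W^S$ separating $S$ with $\Omega(W^S)=\|v_S\|$. In particular, $\inf J\le\|v_S\|^2$.*

**Proof** If $j<j_a$ and exactly one of $x^\pm_{a,j}$ belongs to $S$, let $\sigma_{a,j}\in\{-1,1\}$ be its sign. In all other cases, let $\sigma_{a,j}=0$. Define $W^S$ by

$$w_1=e_0+v_S,\qquad w_2=e_0-v_S,\qquad w_l=2u_l-\sum_{a:\,l(a)=l}\Big(3f_{a,j_a}+\sum_j\sigma_{a,j}\delta_j\zeta_{a,j}\Big).$$

At the anchors and at the patterns $x_{a,j}\in S$, the scores are those of $W^*$.

At a pattern $x^\pm_{a,j}\in S$, the only competitor whose score can be positive is $l(a)$. There are three cases.

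1. If $(a,j)$ is closed, the correct category scores 4 and $l(a)$ scores 2.
2. If $j<j_a$ and $(a,j)$ is not closed, they score $4-\delta_j$ and $2-\delta_j$.
3. If $j\ge j_a$, they score $4-\delta_j$ and $2-3\lambda_{j,j_a}\le2-\delta_j$.

Hence $W^S$ separates $S$.

The vectors $e_0,v_S,w_3,\dots,w_Q$ are pairwise orthogonal, and for $l\ge3$,

$$1+\|w_l\|^2\le9d+6\le L^2\le\|v_S\|^2.\tag{3}$$

The choice $c=e_0$ gives $\Omega_\infty(W^S)\le\Omega^{\rm rad}_\infty(W^S)\le\|v_S\|$. The Gram matrix of $W^S$ has eigenvalues $2\|v_S\|^2$, $2$ and the $\|w_l\|^2$, so $c=0$ gives $\Omega^{\rm sp}_\infty(W^S)\le\|v_S\|$. The reverse inequalities are (2). ∎

### 3.3 Rigidity of the minimizers

Let $n(z)$ be the number of occurrences of $z$ in $S$. The sample is *regular* if each anchor occurs at least $m/8$ times, and each pattern of rank $j$ that occurs does so at least $m\delta_j$ times. Write $\xi(z)=(1-M(h,z))_+$.

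**Lemma 3** *Let $S$ be regular and $C\ge4D/m$. If $J(h)\le\|v_S\|^2+\eta$, then $\|v-v_S\|^2\le\eta$, and $\xi(z)\le\eta m/128$ for every $z\in S$.*

**Proof** Consider the affine function $\varphi_a=h_{l(a)}-\frac12(h_1+h_2)$. At every example, $h_y-h_k\ge2-2\xi$ for all $k\ne y$. We add these inequalities in pairs.

Comparing categories 1 and 2 at the two anchors gives

$$\langle v,e_1/L\rangle\ge1-\tfrac12\xi(x_0^+)-\tfrac12\xi(x_0^-).\tag{4}$$

Comparing $l(a)$ with 1 and with 2 at $x_{a,i}$ gives

$$\varphi_a(x_{a,i})\ge2-2\xi(x_{a,i}).\tag{5}$$

Comparing 1 with $l(a)$ at $x^+_{a,j}$, and 2 with $l(a)$ at $x^-_{a,j}$, gives

$$\langle v,g_{a,j}\rangle\ge2+\varphi_a(\bar x_{a,j})-\xi(x^+_{a,j})-\xi(x^-_{a,j}).\tag{6}$$

For a closed pair, (5) and (6) yield

$$\langle v-v_S,g_{a,j}\rangle\ge-\xi(x^+_{a,j})-\xi(x^-_{a,j})-2\sum_{i\le j}\lambda_{j,i}\xi(x_{a,i}),\tag{7}$$

and all the examples on the right-hand side belong to $S$.

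Now write

$$v_S=\mu\frac{e_1}L+\sum_{\text{closed}}\delta_jg_{a,j},\qquad\mu=L^2-\sum_{\text{closed}}\delta_j(4-\delta_j)\in[0,L^2].$$

Combining (4) and (7) with these nonnegative coefficients gives

$$\langle v-v_S,v_S\rangle\ge-\sum_z\alpha(z)\xi(z),$$

where $z$ ranges over the distinct examples of $S$. The coefficients satisfy $\alpha(x_0^\pm)\le L^2/2$, $\alpha(x^\pm_{a,j})\le\delta_j$ and

$$\alpha(x_{a,i})\le2\sum_{j\ge i}\delta_j\lambda_{j,i}\le4\delta_i.$$

For $i=1$, the last bound uses $\sum_j\delta_j\le2\delta_1$. For $i\ge2$, it uses $\lambda_{j,i}\le\delta_i$.

Since $C\ge16L^2/m$, regularity gives $Cn(z)\ge4\alpha(z)$ for every $z\in S$. For finite $C$, by (2),

$$\begin{aligned}J(h)&\ge\|v_S\|^2+\|v-v_S\|^2+2\langle v-v_S,v_S\rangle+C\sum_zn(z)\xi(z)\\&\ge\|v_S\|^2+\|v-v_S\|^2+\frac C2\sum_zn(z)\xi(z).\end{aligned}$$

Both conclusions follow, because $C/2\ge128/m$. For $C=\infty$, the slacks vanish on $S$ and the same computation applies without the last term. ∎

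### 3.4 Forced errors

**Lemma 4** *Assume the hypotheses of Lemma 3 with $\eta=m^{-4}/50$. Let $a$ be a chain and $j=j_a$. If $j\ge2$, $\delta_j\ge m^{-2}$ and both $x^\pm_{a,j}$ belong to $S$, then $h$ misclassifies $x_{a,j}$.*

**Proof** Let $\bar\xi=\eta m/128$. The pair $(a,j)$ is not closed and $\|g_{a,j}\|^2\le2$, so Lemma 3 gives $\langle v,g_{a,j}\rangle\le4-\delta_j+\sqrt{2\eta}$. By (6),

$$\varphi_a(\bar x_{a,j})\le2-\delta_j+\sqrt{2\eta}+2\bar\xi.$$

The patterns $x_{a,i}$ with $i<j$ belong to $S$. By (5),

$$\varphi_a(\bar x_{a,j})\ge2-2\bar\xi+\frac{\delta_j}3\left(\varphi_a(x_{a,j})-2\right).$$

Moreover, $\sqrt{2\eta}+4\bar\xi=m^{-2}/5+m^{-3}/1600<\delta_j/3$. Hence $\frac{\delta_j}3(\varphi_a(x_{a,j})-2)<-\frac23\delta_j$, that is, $\varphi_a(x_{a,j})<0$. At $x_{a,j}$, category $l(a)$ is thus beaten by category 1 or category 2. ∎

### 3.5 Probabilistic estimates

Let $\tau=m/(110N)$ and $r=\sqrt{\tau/\ln\tau}$, so that $mp_j=\tau/j^2$. By choosing $c_0$, we can assume that $\tau$ exceeds any given absolute constant. In particular, we assume $\ln\tau\ge16$. Then for $j\le4r$,

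$$p_j\ge\frac{\ln\tau}{16m},\qquad\delta_j\ge10^{-4}N^{-2}\tau^{-2}\ge m^{-2}.\tag{8}$$

*Regularity.* By Chernoff's bound, a binomial variable with mean $\nu$ is smaller than $\nu/2$ with probability at most $\exp(-\nu/8)$. The condition on the anchors thus fails with probability at most $2\exp(-m/32)\le8^{-N}$.

The condition on a pattern of rank $j$ is automatic if $m\delta_j\le1$. Otherwise, since $p_j\ge90Nj^2\delta_j$, its expected number of occurrences is at least $\max(90Nj^2,2m\delta_j)$. These conditions therefore fail with total probability at most $3N\sum_j\exp(-11Nj^2)\le8^{-N}$.

*The first missing pattern of a chain.* We use two events.

- $E_a$ is the event that all the $x_{a,j}$ with $3r\le j\le4r$ occur in $S$.
- $E'_a$ is the event that $x_{a,1}$, or some $x^\pm_{a,j}$ with $j\le4r$, does not occur.

Multinomial counts are negatively associated [12]. Thus, for events which depend on disjoint sets of counts and are all increasing, or all decreasing, the probability of the intersection is at most the product of the probabilities.

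For $j\ge3r$, we have $(1-p_j)^m\ge\exp(-2mp_j)\ge\tau^{-2/9}$. Using also (8) and a union bound,

$$\mathbb P(E_a)\le\left(1-\tau^{-2/9}\right)^{r-1},\qquad\mathbb P(E_a')\le\exp(-\tau)+\frac{8r}\tau.\tag{9}$$

Both bounds tend to 0 as $\tau\to\infty$, and we choose $c_0$ so that they are at most $2^{-16}$. By negative association and a union bound over sets of chains, the probability that at least $N/4$ of the $E_a$ occur is at most $2^N2^{-4N}=8^{-N}$. The same holds for the $E'_a$.

*Conclusion.* With probability at least $1-4\cdot8^{-N}\ge1-2^{-N}$, the sample is regular and at least $N/2$ chains avoid both $E_a$ and $E'_a$. For each of these chains, $2\le j_a\le4r$ and both $x^\pm_{a,j_a}$ belong to $S$.

By Lemma 2, a function $h$ as in the theorem satisfies

$$J(h)\le\|v_S\|^2+m^{-4}/50.\tag{10}$$

By Lemma 4 and (8), it misclassifies at least $N/2$ patterns, each of probability at least $\ln(\tau)/(16m)$. This is (1), and Theorem 1 is proved. ∎

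### 3.6 Large finite exponents

Because Theorem 1 tolerates approximate minimizers, it extends to $\Omega_p$ for large $p$.

**Corollary 1** *On the event constructed above, if $p\ge12\log_2m$, every solution of the hard margin machine with control term $\Omega_p$ satisfies (1).*

**Proof** By (3), every distance between two components of $W^S$, except $\|w_1-w_2\|=2\|v_S\|$, is at most $\sqrt2\|v_S\|$. A solution $W$ therefore satisfies

$$\Omega_\infty(W)^2\le\Omega_p(W^S)^2\le\|v_S\|^2\left(1+\tfrac12Q^22^{-p/2}\right)\le\|v_S\|^2+\tfrac18DQ^2m^{-6}.$$

Since $m\ge QD$ and $D\ge68$, this gives (10) for the hard margin machine with control term $\Omega_\infty$. ∎

## 4 Two Upper Bounds

The two propositions of this section follow from standard arguments. We include the proofs so that the comparison with Theorem 1 is explicit.

### 4.1 All the functions separating the sample

The first bound combines a covering estimate in the manner of Zhang [20] with the double sample argument of [17].

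**Proposition 1** *Suppose that $\|x\|\le\Lambda_\Phi$ almost surely, and let $D=(\Lambda_w\Lambda_\Phi)^2\ge1$ and $s>0$. With probability at least $1-2^{-s}$, every $W$ with $\Omega_\infty(W)\le\Lambda_w$ that separates $S$ satisfies*

$$R(W)\le\frac2m\left(36(Q-1)D\log_2\Big(e+\frac{em}{9D}\Big)+s+1\right).$$

**Proof** After a translation, $w_1=0$ and $\|w_k\|\le2\Lambda_w$. Fix $2m$ patterns and an index $k\ge2$. Start from $u=0$. As long as $|\langle w_k-u,x_i\rangle|>1/3$ for some $i$, add $\pm x_i/(3\Lambda_\Phi^2)$ to $u$, with the sign of this inner product.

Each step lowers $\|w_k-u\|^2$ by at least $1/(9\Lambda_\Phi^2)$, so there are at most $n=\lfloor36D\rfloor$ steps. The final vector takes at most $\binom{4m+n}n$ values. On any $2m$ examples, the margins are thus approximated within $1/3$ by a family of at most $\mathcal N=(e+em/(9D))^{36(Q-1)D}$ functions.

Let $\varepsilon$ be the announced bound, so that $\varepsilon m\ge8$. By Chebyshev's inequality, a function of risk greater than $\varepsilon$ makes at least $\varepsilon m/2$ errors on a second $m$-sample, with probability at least $1/2$. Its approximation is then at least $2/3$ on the whole first sample, and at most $1/3$ on $\varepsilon m/2$ examples of the second. Under random swaps between the two samples, a fixed function has this property with probability at most $2^{-\varepsilon m/2}$. The failure probability is at most $2\mathcal N2^{-\varepsilon m/2}=2^{-s}$. ∎

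When $m\ge Q^2D$, we have $\ln(m/D)\le2\ln(m/QD)$. In this range, and under the hypotheses of Theorem 1, the worst-case expected risk of the hard margin minimum-diameter machine without biases is therefore

$$\Theta\left(\frac{QD}m\ln\frac m{QD}\right),$$

with absolute constants, whatever rule is used to choose among its solutions.

### 4.2 The sum-of-squares machine

The second bound is the leave-one-out argument of [17]. Endow $H^Q$ with the Hilbert norm $\|W\|^2=\sum_k\|w_k\|^2$.

**Proposition 2** *Suppose that, almost surely, $\|x\|\le\Lambda_\Phi$ and $M(W^*,z)\ge1$. The hard margin sum-of-squares machine without biases has expected risk at most $\Lambda_\Phi^2\|W^*\|^2/(2(m+1))$. This is at most $(Q-1)D/(m+1)$ for a suitable $W^*$ if $F$ is $D$-separable, and at most $(D+8Q)/(m+1)$ for the distribution of Theorem 1.*

**Proof** Consider $m+1$ examples. The constraints read $\langle W,\psi_{i,k}\rangle\ge1$ for $k\ne y_i$, where $\psi_{i,k}$ has $x_i/2$ in position $y_i$ and $-x_i/2$ in position $k$. Thus $\|\psi_{i,k}\|^2\le\Lambda_\Phi^2/2$. The solution of minimal norm is $W=\sum\alpha_{i,k}\psi_{i,k}$, with nonnegative multipliers supported on the active constraints. Hence $\sum\alpha_{i,k}=\|W\|^2\le\|W^*\|^2$.

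Let $W'$ be the solution without example $i$, and set $G=W-W'$ and $U=\sum_k\alpha_{i,k}\psi_{i,k}$. The optimality of $W'$ gives $\langle W',G\rangle\ge0$, and its feasibility gives $\langle W-U,G\rangle\le0$. Hence $\|G\|^2\le\langle U,G\rangle$, and $\|G\|\le\|U\|$.

If $W'$ misclassifies example $i$, then for some $k$,

$$1\le\langle G,\psi_{i,k}\rangle\le\frac{\Lambda_\Phi^2}2\sum_{k'}\alpha_{i,k'}.$$

This happens for at most $\Lambda_\Phi^2\|W^*\|^2/2$ indices, and exchangeability gives the first claim.

If $W^*$ is translated so that $\sum_kw_k^*=0$, then $\|W^*\|^2=\frac1Q\sum_{k<l}\|w_k^*-w_l^*\|^2\le2(Q-1)\Omega_\infty(W^*)^2$. This gives the second claim. For the function of Lemma 1, $\Lambda_\Phi^2\|W^*\|^2/2=4\|v^*\|^2+4+8(Q-2)\le D+8Q$. ∎

## 5 A Dichotomy between Control Terms

In this section, $Q$ and a control term $\Omega$ are fixed. The machine has a hard margin and no biases.

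### 5.1 Definitions

**Definition 5 (Strict representer property)** *The control term $\Omega$ has the* strict representer property *if, for every finite training set that can be separated and every solution $W$, all the differences $w_k-w_l$ lie in the span of the training patterns.*

Some solution always lies in this span, by orthogonal projection. This is the usual representer theorem, studied for matrix regularizers in [1]. Definition 5 asks it of every solution.

We work in $\mathcal W=\{W:\sum_kw_k=0\}$, with the norm $|W|=\max_k\|w_k\|$. In $\mathcal W$, the differences $w_k-w_l$ lie in a subspace if and only if the components do. There is $\beta\ge1$ such that $\beta^{-1}|W|\le\Omega(W)\le\beta|W|$ on $\mathcal W$.

For $\|x\|\le1$, the margin $M(\cdot,z)$ is concave, positively homogeneous, weakly continuous and 1-Lipschitz. Let $t(S)$ be the minimum of $\Omega$ over the functions separating $S$. It is attained, by weak compactness. We write $U\perp V$ if every component of $U$ is orthogonal to every component of $V$.

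### 5.2 Lemmas

In the next three lemmas, $\Omega$ has the strict representer property and all patterns lie in the unit ball. The first lemma makes the property uniform. It plays the role of the uniform Kadec-Klee property in the geometry of Banach spaces.

**Lemma 5** *For all $B,\eta>0$, there is $\kappa>0$ with the following property. Let $S$ be a nonempty finite training set with $t(S)\le B$, and let $U,V\in\mathcal W$. If $U$ separates $S$, $U\perp V$ and $\Omega(U+V)\le(1+\kappa)t(S)$, then $|V|\le\eta$.*

**Proof** Otherwise, there are counterexamples $(S_n,U_n,V_n)$ with $\kappa=1/n$ and $|V_n|>\eta$. By orthogonality, $|U_n|$ and $|V_n|$ are at most $2\beta B$. Fix two orthogonal subspaces $E$ and $E'$ of dimension $Q$. After applying unitary maps, $U_n\in E^Q$ and $V_n\in E'^Q$.

In the space $\mathcal W\cap E^Q$, whose dimension is less than $Q^2$, consider the convex sets $\{\Omega<t(S_n)\}$ and $\{M(\cdot,z)\ge1\}$ for $z\in S_n$. Their intersection is empty. By Helly's theorem, it is already empty when only $Q^2$ of the examples are kept, repetitions being allowed.

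Let $T_n$ consist of these examples, with their patterns projected on $E$. Then $U_n$ separates $T_n$. Moreover $t(T_n)\ge t(S_n)$, because projecting a function on $E$ preserves its margins on $T_n$ and does not increase $\Omega$.

Along a subsequence, $T_n$, $U_n$, $V_n$ and $t(S_n)$ converge to limits $T$, $U$, $V$ and $t$. If $W$ separates $T$, then $(1+o(1))W$ separates $T_n$, so $t(T)\ge t$. On the other hand, $U+V$ separates $T$ and $\Omega(U+V)\le t$. Thus $U+V$ is a solution for $T$. The patterns of $T$ lie in $E$, whereas $V$ is a nonzero element of $E'^Q$. This contradicts Definition 5. ∎

**Lemma 6** *For every $B$, there is $K$ such that the following holds whenever $t(S)\le B$. There are at most $K$ indices $i$ for which some solution for $S$ deprived of $z_i$ misclassifies $z_i$.*

**Proof** Let $I$ be the set of these indices, $n$ its cardinality, and $W^i\in\mathcal W$ corresponding solutions. Then $\Omega(W^i)\le t(S)$ and $|W^i|\le\beta B$. Comparing margins on $z_i$ gives

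$$|W^i-W^{i'}|\ge1\qquad(i\ne i').\tag{11}$$

Let $\bar W$ be the average of the $W^i$. By concavity, its margin on every example of $S$ is at least $\rho=1-(1+\beta B)/n$. Take $\kappa$ from Lemma 5 with $\eta=1/(8Q)$. We may assume that $n$ is large enough to have $\rho\ge1/(1+\kappa)$.

Let $P$ be the orthogonal projection on the span of the components of $\bar W$, let $P^\perp$ be the complementary projection, and let $f$ be a unit vector with $Pf=0$. Fix a category $k$. Let $q_i$ be the unit vector in the direction of $P^\perp w^i_k$, or 0 if this vector vanishes.

The operator $A_i:x\mapsto Px+\langle x,q_i\rangle f$ has norm at most 1. The average of the $A_iW^i$ has the form $\bar W+V$, where $V\perp\bar W$ and $\Omega(\bar W+V)\le t(S)$. Lemma 5, applied to $\bar W/\rho$ and $V/\rho$, gives $|V|\le1/(8Q)$. For the $k$-th component of $V$, this reads

$$\frac1n\sum_{i\in I}\|P^\perp w_k^i\|\le\frac1{8Q}.$$

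Summing over $k$, the average of $|P^\perp W^i|$ is at most $1/8$. At least $n/2$ indices therefore satisfy $|P^\perp W^i|\le1/4$. By (11), the corresponding points $PW^i$ are at mutual distance at least $1/2$. They lie in a ball of radius $\beta B$ of a normed space of dimension at most $Q^2$. A comparison of volumes gives $n/2\le(1+4\beta B)^{Q^2}$. ∎

**Lemma 7** *Let $Z$ be a set of examples separated by some $W^*$, and let $(z_i)$ be a dense sequence in $Z$. Call a finite set $S\subset Z$ $n$-dense if, for each $i\le n$, it contains an example of the same category as $z_i$ within distance $1/n$ of it. There is $n$ such that every solution for every $n$-dense set has positive margin on the whole of $Z$.*

**Proof** Let $B=\Omega(W^*)$. If the claim fails, there are $n$-dense sets $S_n$ with solutions $W_n\in\mathcal W$, each misclassifying some example of $Z$. Since $|W_n|\le\beta B$, a subsequence converges weakly to some $W$. For $i\le n$, we have $M(W_n,z_i)\ge1-\beta B/n$. Hence $W$ separates all the $z_i$, and thus $Z$.

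Let $P$ be the orthogonal projection on the span of the components of $W$. It has finite rank, so $PW_n\to W$ in norm. With $V_n=W_n-PW_n$, we get $\Omega(W+V_n)\le t(S_n)+o(1)$. Moreover, $t(S_n)\ge1/\beta$, $W$ separates $S_n$, and $W\perp V_n$. Lemma 5 gives $|V_n|\to0$.

Thus $W_n\to W$ in norm along the subsequence, and $W_n$ eventually has margin at least $1/2$ on $Z$. This is a contradiction. ∎

### 5.3 The dichotomy and its application to the usual norms

**Theorem 2** *Fix $Q$ and a control term $\Omega$, and consider the hard margin machine without biases.*

1. *Suppose that $\Omega$ has the strict representer property.*
   - *(a) For every $D$, there is $K=K(\Omega,D)$ such that every selection of solutions has expected risk at most $K/(m+1)$, on every $D$-separable distribution.*
   - *(b) For every $D$-separable distribution, there are $K',c>0$ such that, with probability at least $1-K'\exp(-cm)$, every solution has risk zero.*
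2. *Suppose that it does not. Then there are $D$, a $D$-separable distribution and $c>0$ such that, with probability tending to 1 as $m\to\infty$, some solution has risk at least $c\ln(m)/m$.*

**Proof** For the first part, rescale the patterns so that $\Lambda_\Phi=1$. The solutions are rescaled accordingly, and their risks do not change. Almost surely, $t(S)$ is then bounded in terms of $\Omega$ and $D$.

Claim (a) follows from Lemma 6, applied to $m+1$ examples, and exchangeability.

For (b), apply Lemma 7 to the support $Z$ of $F$. Each of the $n$ balls defining $n$-density has probability at least some $c>0$. The sample therefore fails to be $n$-dense with probability at most $n\exp(-cm)$.

For the second part, let $T$ be a finite training set with a solution $W\in\mathcal W$ that does not lie in the span of its patterns. Let $P$ be the orthogonal projection on this span. There is a unit vector $q$ with $Pq=0$ such that the numbers $\omega_k=\langle w_k,q\rangle$ are not all zero. Their sum is zero, so they are not all equal.

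Fix $(x,y)\in T$, a category $l$ with $\omega_l\ne\omega_y$, and a real $\rho$ such that $\rho(\omega_l-\omega_y)\ge\langle w_y-w_l,x\rangle$. Let $(f_j)$ be an orthonormal sequence with $Pf_j=0$. Give probability $1/(110j^2)$ to $z_j=(x+\rho f_j,y)$, and spread the remaining mass uniformly on $T$. This distribution has bounded support and is separated by $PW$.

Let $W^j=(Pw_k+\omega_kf_j)_k$. It is the image of $W$ under an operator of norm at most 1, so $\Omega(W^j)\le t(T)$. It misclassifies $z_j$ and separates the rest of the support. It is thus a solution for every sample which contains $T$ and misses $z_j$.

The probability that the sample contains $T$ tends to 1. By the first bounds of (8) and (9) with $N=1$, so does the probability that it misses some $z_j$ of mass at least $\ln(m/110)/(16m)$. ∎

**Corollary 2** *Let $Q\ge3$. In each of the families $\Omega_p$, $\Omega_p^{\rm rad}$ and $\Omega_p^{\rm sp}$, the first alternative of Theorem 2 holds if $1\le p<\infty$. For $p=\infty$, the second alternative holds.*

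**Proof** Let $p<\infty$, and let $P$ be the orthogonal projection on the span of the training patterns. Suppose that some difference $w_k-w_l$ of a solution is not in this span. Then $P$ strictly shortens it and lengthens no other difference, so $\Omega_p(PW)<\Omega_p(W)$.

Likewise, for every $c$, some $w_k-c$ is strictly shortened, which settles the case of $\Omega_p^{\rm rad}$. The Gram matrix of $(w_k-c)_k$ decreases by a nonzero positive semidefinite matrix. None of its eigenvalues increases and their sum decreases, which settles the case of $\Omega_p^{\rm sp}$. Since $PW$ separates the training set, each case contradicts optimality.

For $p=\infty$, Theorem 1 excludes claim 1(a) of Theorem 2. ∎

The first alternative thus covers the trace norm and the sum of the norms $\|w_k\|$, although neither is strictly convex.

## 6 Consequences for the SRM Inductive Principle

### 6.1 How far the guaranteed risk can be improved

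Consider a guaranteed risk which is valid for the functions separating the sample, and which depends on the machine only through $Q$ and $\Lambda_w\Lambda_\Phi$. By Theorem 1, it cannot be of smaller order than $(QD/m)\ln(m/QD)$, whatever capacity measure is used to derive it. This remains true if it is only required to hold for one minimizer of $\Lambda_w$, chosen in the most favorable way. Proposition 1 attains this order for $m\ge Q^2D$.

The phenomenon is specific to the multi-class case. For $Q=2$, every control term is a multiple of $\|w_1-w_2\|$, and minimizing it removes the logarithm.

### 6.2 Comparison of the control terms

The following table summarizes the expected risks of the hard margin machines without biases. It assumes $Q\ge3$, $D\ge68$ and $m\ge\max(c_0N,Q^2D)$.

| | Sum of squares | Diameter |
|---|---|---|
| Worst $D$-separable distribution | $O(QD/m)$ | $\Theta\big((QD/m)\ln(m/QD)\big)$ |
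| Distribution of Theorem 1 | $O((Q+D)/m)$ | $\Theta\big((QD/m)\ln(m/QD)\big)$ |
| Same distribution, $m\to\infty$ | $O(\exp(-cm))$ | $\Theta(\ln(m)/m)$ |

In the last row, the constants depend on the distribution. In the second row, the ratio is at least of order $\min(Q,D)\ln(m/QD)$, so the loss is polynomial in the parameters as well as logarithmic in $m$.

The various sums of squares are equivalent, as recalled in [8]. The maximum is not equivalent to them. A comparison of M-SVMs must therefore take the control term into account along with the loss, and the control term that minimizes the capacity bound has the worse rate.

## 7 Conclusions and Future Work

From three categories on, the minimizer of the bound on the margin Natarajan dimension can be as bad, up to a constant factor, as any function that the bound certifies, once $m\ge Q^2D$ is in the range of Theorem 1. For hard margin machines without biases, the control terms that exclude the logarithm for all solutions are those with the strict representer property.

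Several questions remain open.

1. For $m$ between $QD$ and $Q^2D$, the lower and upper bounds involve $\ln(m/QD)$ and $\ln(m/D)$ respectively. We do not know which is correct.
2. The constant $K(\Omega,D)$ of Theorem 2 comes from a compactness argument. Corollary 1 shows that for $\Omega_p$ it cannot stay bounded as $p$ grows, but its order is unknown.
3. The second part of Theorem 2 concerns some solution, whereas Theorem 1 concerns all of them. The control terms with this stronger defect remain to be characterized.
4. Our distribution uses a feature map designed for the purpose. We have not determined whether a prescribed kernel, such as the Gaussian kernel in fixed dimension, admits a similar example.
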